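# Agnostic Least Squares on a Gaussian Autoregressive Chain: Sharp Limits and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresler, Jain, Nagaraj, Netrapalli and Wu showed that agnostic linear regression on a worst-case Markov chain loses a factor of the mixing time. They also showed that on the Gaussian autoregressive chain with independent noise, experience replay loses only its square root. We determine how much the structure of this chain can help when the noise is agnostic.

Let $\tau$ be the correlation time, and suppose that we observe $T=d^\ell$ samples in dimension $d$. Over a wide range of parameters, we prove that the minimax excess risk is of order
$$\frac{\sigma^2d}{T}\Big(1+\frac{\tau}{\log^2\tau+\ell}\Big).$$
For polynomial sample sizes and $\tau\to\infty$, the exact factor is $(\pi^2+o(1))\,\tau/\log^2\tau$. Thus no algorithm gains a power of $\tau$, even with full knowledge of the chain, and the i.i.d. rate requires $d^{\Omega(\tau)}$ samples.

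Polynomial gains become possible when the misspecification is smooth. For Gaussian Sobolev smoothness $\beta\in(0,1]$, the optimal factor in high dimension is $\tau^{1/(1+\beta)}$. Ordinary least squares, with or without dropping data, is suboptimal in all these classes.

## 1 Introduction

When a linear model is fitted along a trajectory, the part of the response that the model cannot represent is a function of the state. This error is then correlated in time, just as the covariates are. Bresler, Jain, Nagaraj, Netrapalli and Wu [1] call this the agnostic setting. They prove that its minimax excess risk over chains with mixing time $\tau_{\rm mix}$ is $\tau_{\rm mix}\sigma^2d/T$ up to logarithms. The rate is attained by SGD-DD, which discards most of the data.

Their lower bound uses a family of finite chains whose stationary distributions are hard to tell apart. It says nothing about a chain that is known to the learner. They therefore suggest looking for better algorithms on structured chains, and they give one for the Gaussian autoregressive (AR) chain. There, SGD with experience replay (SGD-ER) pays only $\sqrt{\tau_{\rm mix}}$. That theorem assumes independent noise.

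Later work describes the behavior of standard estimators in much finer detail. Ziemann, Tu, Pappas and Matni [2] bound the error of least squares on mixing data by the long-run variance of the instance. Mou, Pananjady, Wainwright and Bartlett [3] prove instance-dependent bounds for averaged stochastic approximation, with a local minimax lower bound in which the transition kernel is perturbed. Atanasov, Zavatone-Veth and Pehlevan [4] compute the asymptotic risk of ridge regression on correlated Gaussian designs, for noise that is independent of the design. None of these results limits what an estimator can gain from knowing the chain. Such gains can be large, as control variates for Markov chain Monte Carlo show [5].

We therefore ask two questions about the AR chain. **(1)** How far below the mixing-time factor can any algorithm go under agnostic noise? **(2)** What must be assumed about the misspecification to obtain a square-root factor?

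Table 1 gives the answers. To our knowledge, these are the first lower bounds that grow with the correlation time for agnostic regression on this chain.

| Setting | Algorithm | Factor multiplying $\sigma^2d/T$ | Source |
|---|---|---|---|
| Worst-case finite chain, agnostic | Minimax | $\tilde\Theta(\tau_{\rm mix})$ | [1] |
| AR, independent noise | SGD-ER | $\tilde O(\sqrt{\tau_{\rm mix}})$ | [1] |
| AR, agnostic, $T=d^\ell$ | Minimax | $\Theta\big(1+\tau/(\log^2\tau+\ell)\big)$ | Theorems 1, 4, 5 |
| AR, agnostic, $T=d^{O(1)}$ | Minimax | $(\pi^2+o(1))\,\tau/\log^2\tau$ | Theorems 1, 4 |
| AR, $\beta$-smooth, $T=d^{O(1)}$ | Minimax | $\Theta(\tau^{1/(1+\beta)})$ | Theorems 2, 4 |
| AR, one quadratic instance | Least squares, any drop rate | $\Omega(\tau)$ | Theorem 3 |

**Table 1.** Section 2 defines the settings and the parameter range.

Several of our ingredients have precedents. Least favorable noise spectra are a classical subject in robust signal processing [6], and we do not claim the idea of partially whitening against unknown correlations as new. The construction of $1/f$ noise from a superposition of relaxation processes is also classical [7]. For i.i.d. data, high-degree components act like white noise until the sample size is a corresponding power of $d$ [8, 9]. Our main technical step shows that along an AR trajectory they act like *colored* noise, whose spectrum can be chosen to be asymptotically least favorable.

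### 1.1 Notation and Gaussian Preliminaries

The letters $c,C$ denote positive universal constants that may change between lines. Matrix norms are operator norms, and $\|\cdot\|_p$ is the $L^p$ norm. Fix $\tau\ge2$ and put
$$\rho=\sqrt{1-1/\tau}=e^{-\gamma}.$$
Both $\gamma$ and $1-\rho$ lie in $[1/(2\tau),1/\tau]$.

Write $\operatorname{av}(g)=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$ and $\mathcal Fv(\omega)=\sum_tv_te^{it\omega}$. Let $R_k=(\rho^{k|s-t|})_{s,t\le T}$ and $R=R_1$. For $k\ge1$ we have $v^\top R_kv=\operatorname{av}(S_k|\mathcal Fv|^2)$, where by Poisson summation
$$S_k(\omega)=\frac{1-\rho^{2k}}{|1-\rho^ke^{i\omega}|^2}=\sum_{m\in\mathbb Z}\frac{2k\gamma}{k^2\gamma^2+(\omega+2\pi m)^2}.$$
Put $S=S_1$. Then $\operatorname{av}(S_k)=1$ and $1/(4\tau)\le S\le4\tau$. For $|\omega|\le\pi$,
$$\frac{2k\gamma}{k^2\gamma^2+\omega^2}\le S_k\le\min\Big\{kS,\ 1+\frac{4\tau}k\Big\},\tag{1}$$
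$$\frac{1/\tau}{\tau^{-2}+\omega^2}\le S\le\frac1{4\rho\tau\sin^2(\omega/2)}\le\frac4{\tau\omega^2}.\tag{2}$$

Let $\Pi_k$ project $L^2(\mathcal N(0,I_d))$ onto the Hermite polynomials of degree $k$. For standard Gaussian vectors $X,X'$ that are jointly Gaussian with cross-covariance $rI$,
$$\mathbb E[g(X)g(X')]=\sum_kr^k\|\Pi_kg\|_2^2,\qquad \mathbb E\|\nabla g\|^2=\sum_kk\|\Pi_kg\|_2^2.\tag{3}$$
Gaussian hypercontractivity states that a polynomial $P$ of degree at most $k$ in Gaussian variables satisfies
$$\|P\|_p\le(p-1)^{k/2}\|P\|_2\qquad(p\ge2).\tag{4}$$
See [10] for both facts. Finally, let $G$ be a standard Gaussian matrix with $d$ columns, and let $B\succeq0$. The Hanson–Wright inequality on a $1/4$-net [11] gives, with probability at least $1-e^{-d}$,
$$\|G^\top BG-(\operatorname{Tr}B)I\|\le C\Big(\sqrt{d\|B\|\operatorname{Tr}B}+d\|B\|\Big).\tag{5}$$

## 2 Problem Formulation and Main Results

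The covariates follow the stationary chain
$$X_1=G_1,\qquad X_{t+1}=\rho X_t+\tau^{-1/2}G_{t+1},$$
where the $G_t$ are independent $\mathcal N(0,I_d)$ vectors. This is the chain of [1, Section 5] with $\epsilon^2=1/\tau$, multiplied by $\sqrt d$. Its mixing time is given there as $\Theta(\tau\log d)$. As in [1], the learner knows $\tau$.

The labels are $Y_t=\langle X_t,w^*\rangle+n_t$. Given the trajectory, the $n_t$ are independent, and the law of $n_t$ depends only on the value of $X_t$. We require $\mathbb E[n_tX_t]=0$, so that $w^*$ is the best linear predictor. The excess risk of $w$ is then $\|w-w^*\|^2$. We write $X$ for the $T\times d$ design matrix, and $Y,n$ for the vectors of labels and noise.

### 2.1 Problem Settings

- **Agnostic setting.** The class $\mathcal Q$ consists of all problems with $w^*\in\mathbb R^d$, $\mathbb En_t^2\le\sigma^2$ and $\mathbb En_t^4\le4\sigma^4$.
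- **Smooth agnostic setting.** For $\beta\in(0,1]$, the class $\mathcal Q_\beta\subset\mathcal Q$ also requires the misspecification $f(x)=\mathbb E[n_t\mid X_t=x]$ to satisfy $\sum_kk^\beta\|\Pi_kf\|_2^2\le\sigma^2$. By (3), every $\sigma$-Lipschitz $f$ satisfies this with $\beta=1$.

For either class $\mathcal C$, we normalize the minimax risk by the i.i.d. rate:
$$V(\mathcal C)=\frac{T}{\sigma^2d}\ \inf_{\hat w}\ \sup_{\mathcal C}\ \mathbb E\|\hat w-w^*\|^2.$$
The infimum is over all estimators. Set $\ell=\log T/\log d$. **Throughout the paper** we assume, for a sufficiently large universal constant $C_0$, that
$$d\ge C_0,\qquad C_0\,d\tau\le T\le\exp(d^{1/10}).\tag{A}$$
This permits $d$ to be polylogarithmic in $\tau$.

### 2.2 Main Results

- **The agnostic rate.** Up to universal constants,
$$V(\mathcal Q)\asymp1+\frac{\tau}{\log^2\tau+\ell}.\tag{6}$$
For large $\tau$, the i.i.d. rate is therefore reached only at $T=d^{\Theta(\tau)}$. This transition lies within (A) once $d$ is a large enough power of $\tau$.
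- **The exact constant.** If $\tau\to\infty$ and $\ell=o(\log^2\tau)$, then
$$V(\mathcal Q)=(1+o(1))\,\frac{\pi^2\tau}{\log^2\tau}.\tag{7}$$
- **The role of smoothness.** If $d\ge\tau^3$, then
$$\frac{c\beta^2}{\ell}\,\tau^{1/(1+\beta)}\le V(\mathcal Q_\beta)\le C\,\tau^{1/(1+\beta)}.\tag{8}$$
At polynomial sample sizes, the factor $\sqrt\tau$ is thus optimal for $\beta=1$ and unattainable for every $\beta<1$.

## 3 Information Theoretic Minimax Lower Bounds

### 3.1 A Tight Lower Bound for Agnostic Noise

**Theorem 1.** *There is a universal $\delta_0>0$ such that, for every $\delta\in[d^{-1/50},\delta_0]$,*
$$\frac1{V(\mathcal Q)}\le\min\Big\{1+C\delta,\ \ (1+C\delta)\frac{\log^2\tau}{\pi^2\tau}+\frac{C\ell}{\delta^3\tau}\Big\}.$$

**Proof sketch (full proof in Appendix A).** Suppose first that the noise were a stationary Gaussian process with spectral density $N$, independent of the design. Each sample would then carry information $\operatorname{av}(S/N)$ about each coordinate of $w^*$. At fixed noise power, Cauchy–Schwarz shows that this is smallest when $N\propto\sqrt S$. Over most scales, $\sqrt S$ is proportional to $1/|\omega|$.

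By (3), a Hermite component of degree $k$ has spectrum $S_k$ along the trajectory. Giving degree $k$ a power proportional to $1/k$ produces the $1/|\omega|$ shape. However, this noise is a fixed function of observed states, so an estimator could try to learn and subtract it. Lemma 1 shows that this does not help for a random function built from degrees at least $12\ell$. The loss of the lower degrees accounts for the term $\ell/\tau$.

### 3.2 A Tight Lower Bound for Smooth Misspecification

**Theorem 2.** *If $d\ge\tau^3$ and $\beta\in(0,1]$, then $V(\mathcal Q_\beta)\ge c\beta^2\tau^{1/(1+\beta)}/\ell$.*

Smoothness allows a power of only $k^{-\beta}$ at degree $k$, which corresponds to frequencies near $k/\tau$. Independent label noise puts power of order $k/\tau$ in the same band. The two are equal at $k=\tau^{1/(1+\beta)}$, and that band carries most of the information. The proof is in Appendix A.3.

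## 4 Sub-Optimality of Least Squares

Least squares does not attain these bounds, and discarding data does not repair it. A single quadratic term is enough to show this.

**Theorem 3.** *Let $n_t=\frac\sigma2X_{t,1}X_{t,2}$. This problem belongs to $\mathcal Q_\beta$ for every $\beta\in(0,1]$. For each integer $1\le j\le T/d$, ordinary least squares on the samples $j,2j,3j,\dots$ has expected excess risk at least $c(\tau+j)\sigma^2d/T$.*

The proof is in Appendix C.1. By (6) and (8), least squares loses a factor of order at least $\log^2\tau$ on $\mathcal Q$. When $d\ge\tau^3$, it loses a factor of order at least $\sqrt\tau$ on $\mathcal Q_1$.

## 5 Minimax Optimal Algorithms

### 5.1 Partial Whitening

Least squares relies mostly on low frequencies, where a slowly varying misspecification is strongest. Full whitening relies on high frequencies, where it amplifies label noise. The optimal weights lie between these two choices.

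> **Algorithm 1 (weighted least squares).** Given a $T\times T$ matrix $W\succ0$, return $\hat w_W=(X^\top WX)^{-1}X^\top WY$.

**Theorem 4.** *(a) With $W=R^{-1/2}$, every problem in $\mathcal Q$ satisfies*
$$\mathbb E\|\hat w_W-w^*\|^2\le\Big(1+C\sqrt{\frac{d\tau}{T\log\tau}}+Cd^{-1/5}\Big)\frac{\pi^2\tau}{\log^2\tau}\cdot\frac{\sigma^2d}{T}.$$
*(b) Let $d\ge\tau^3$, $k_*=\tau^{1/(1+\beta)}$ and $W=(R+\tau k_*^{-2}I)^{-1}$. Every problem in $\mathcal Q_\beta$ satisfies $\mathbb E\|\hat w_W-w^*\|^2\le Ck_*\sigma^2d/T$.*

**Proof sketch (full proof in Appendix C.2).** In (a), the rows of $Z=WX$ are independent standard Gaussian vectors. If $n$ were independent of $Z$, then $\mathbb E\|Z^\top n\|^2\le\sigma^2dT$ would hold whatever the correlations of $n$. We show that the dependence of $n$ on the design changes this only by a lower-order term. Meanwhile $X^\top WX$ is close to $(\operatorname{Tr}R^{1/2})I$, and $\operatorname{Tr}R^{1/2}\ge T\log\tau/(\pi\sqrt\tau)$.

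### 5.2 Removing the Low-Degree Misspecification

With very many samples, the slow part of the noise can be learned. This is an instance of the control variate principle.

> **Algorithm 2 (polynomial adjustment).**
> 1. Let $k=\lfloor\ell/20\rfloor$, and let $\phi(x)$ list the orthonormal Hermite polynomials of degree at most $k$.
> 2. Compute $\hat\Sigma=\frac1T\sum_t\phi(X_t)\phi(X_t)^\top$.
> 3. If $\|\hat\Sigma-I\|\le T^{-1/4}$, regress $Y_t$ on $\phi(X_t)$ and return the $d$ linear coefficients. Otherwise return ordinary least squares.

**Theorem 5.** *If $\ell\ge100\log^2\tau$, then Algorithm 2 has expected excess risk at most $C(1+\tau/\ell)\sigma^2d/T$ on $\mathcal Q$.*

The proof is in Appendix C.3.

The main results now follow. For (6), use Theorem 1 with $\delta=\delta_0$, together with Theorem 5 when $\ell\ge100\log^2\tau$ and Theorem 4(a) otherwise. For (7), note that $\tau\to\infty$ forces $d\to\infty$ under (A). Let $\delta\to0$ slowly in Theorem 1 and compare with Theorem 4(a). Finally, (8) combines Theorems 2 and 4(b).

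## 6 Conclusion

On the Gaussian AR chain with agnostic noise and polynomially many samples, the dependence on the correlation time can be improved by a factor of order $\log^2\tau$ and no more. A polynomial improvement requires a further assumption on the noise, and (8) quantifies what smoothness provides.

We have not determined the exact constant when $\ell\gtrsim\log^2\tau$, the sharp dependence on $\ell$ in (8), or the risk outside the range (A). Our upper bounds use batch estimators, and we make no claim about streaming implementations.

## References

[1] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, X. Wu. Least squares regression with Markovian data: Fundamental limits and algorithms. arXiv:2006.08916, 2020.

[2] I. Ziemann, S. Tu, G. J. Pappas, N. Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.

[3] W. Mou, A. Pananjady, M. J. Wainwright, P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. COLT, 2022.

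[4] A. Atanasov, J. A. Zavatone-Veth, C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.

[5] D. Belomestny, L. Iosipoi, E. Moulines, A. Naumov, S. Samsonov. Variance reduction for Markov chains with application to MCMC. arXiv:1910.03643, 2019.

[6] S. A. Kassam, H. V. Poor. Robust techniques for signal processing: A survey. *Proceedings of the IEEE* 73, 1985.

[7] A. van der Ziel. On the noise spectra of semi-conductor noise and of flicker effect. *Physica* 16, 1950.

[8] N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics* 38, 2010.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49, 2021.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

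## Appendix A: Proofs of the Minimax Lower Bounds

By scaling, we take $\sigma=1$ in all proofs. The constant $\delta_0$ is chosen small, and $C_0$ is chosen large after all other constants.

### A.1 A Random Misspecification

Let $k_0=12\lceil\ell\rceil\le24\ell$. A *profile* consists of weights $\mu_k\ge0$, indexed by the even integers $k\in[k_0,\tau]$, and a weight $\mu_\infty>0$. Write $\bar x=x/\|x\|$. Let $U_k$ be independent tensors with i.i.d. standard Gaussian entries, and let $\xi_t$ be independent standard Gaussians. Define
$$f_k(x)=\langle U_k,\bar x^{\otimes k}\rangle,\qquad f=\sum_k\sqrt{\mu_k}\,f_k,\qquad n_t=f(X_t)+\sqrt{\mu_\infty}\,\xi_t.$$
Given $X$ alone, $n$ is a centered Gaussian vector with covariance
$$K=\sum_k\mu_kK_k+\mu_\infty I,\qquad (K_k)_{st}=\langle\bar X_s,\bar X_t\rangle^k.$$
We compare $K$ with the deterministic matrix $\tilde K=\sum_k\mu_kR_k+\mu_\infty I$. Its spectral density and the associated information are
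$$N=\sum_k\mu_kS_k+\mu_\infty,\qquad J=\operatorname{av}(S/N).$$

**Lemma 1.** *With probability at least $1-1/T$, for all integers $k\in[k_0,\tau]$ and all $v\in\mathbb R^T$,*
$$|v^\top(K_k-R_k)v|\le Cd^{-9/20}\log^2\tau\cdot\operatorname{av}\Big(\frac{|\mathcal Fv|^2}{|\omega|+k/\tau}\Big).$$

We prove this in Appendix B. The next lemma turns such a comparison into a lower bound.

**Lemma 2.** *Let $\delta\in[d^{-1/50},\delta_0]$. Suppose that a profile has total weight at most $1-\delta$, and that $K\succeq(1-\delta)\tilde K$ with probability at least $1-1/T$. Independently draw $w^*\sim\mathcal N(0,(\delta TJ)^{-1}I)$. For every estimator, with probability at least $1-2\delta$, the random problem lies in $\mathcal Q$ and*
$$\|\hat w-w^*\|^2\ge\frac{d}{(1+C\delta)TJ}.$$
*Consequently $1/V(\mathcal Q)\le(1+C\delta)J$.*

*Proof.* **Membership in $\mathcal Q$.** Since $f$ is even, $\mathbb E[n_tX_t\mid f]=0$. Put $M_p=\mathbb E[n_t^p\mid f]$ for $p=2,4$. Then $\mathbb EM_2\le1-\delta$ and $\mathbb EM_4\le3$.

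Take two independent stationary points $x,x'$, with noises $\nu,\nu'$ that share the same $f$. Given $x,x'$, the pair $(\nu,\nu')$ is Gaussian, with constant variances at most $1$ and covariance in $[0,\langle\bar x,\bar x'\rangle^2]$. Hence
$$\operatorname{Var}M_p=\operatorname{Cov}(\nu^p,\nu'^p)\le C\,\mathbb E\langle\bar x,\bar x'\rangle^2=C/d.$$
By Chebyshev's inequality, $M_2\le1$ and $M_4\le4$ except with probability $C/(d\delta^2)\le\delta$.

**The information.** Let $x$ be a column of $X$, and let $y\in\ell^2(\mathbb Z)$ agree with $x$ on $[1,T]$. For $v\in\mathbb R^T$, Parseval and Cauchy–Schwarz give $\langle v,x\rangle^2\le(v^\top\tilde Kv)\operatorname{av}(|\mathcal Fy|^2/N)$. Thus $x^\top\tilde K^{-1}x\le\operatorname{av}(|\mathcal Fy|^2/N)$. We may realize $x$ and $y$ by
$$y_t=\rho^{|t|}g_0+\tau^{-1/2}\sum_{j=1}^T\rho^{t-j}\mathbf 1\{t\ge j\}\,g_j,$$
with independent standard Gaussians $g_j$. Then $\mathbb E|\mathcal Fy|^2=S^2+TS$, so $\mathbb E[x^\top\tilde K^{-1}x]\le(T+4\tau)J$.

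A nonnegative quadratic form in centered Gaussians has variance at most twice its squared mean. The $d$ columns are independent. Therefore, except with probability $2/(d\delta^2)$,
$$\operatorname{Tr}(X^\top\tilde K^{-1}X)\le(1+\delta)d(T+4\tau)J.$$

**The posterior.** Given $(X,Y)$, the vector $w^*$ is Gaussian with precision $P=X^\top K^{-1}X+\delta TJ\,I$. Note that $\tau/T\le\delta$. Except with probability $1/T+2/(d\delta^2)$, we thus have $\operatorname{Tr}P\le d\Lambda$, where $\Lambda=(1+C\delta)TJ$. On this event,
$$\mathbb E\big[e^{-\delta\Lambda\|w^*-\hat w\|^2/2}\mid X,Y\big]\le\det(I+\delta\Lambda P^{-1})^{-1/2}\le(1+\delta)^{-d/2}.$$
The first inequality holds because the Gaussian integral is largest when $\hat w$ is the posterior mean. The second is Jensen's inequality for the convex decreasing function $p\mapsto\log(1+\delta\Lambda/p)$.

By Markov's inequality, the posterior probability that $\|w^*-\hat w\|^2\le(1-\delta)d/\Lambda$ is at most
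$$\exp\big(\tfrac d2[\delta(1-\delta)-\log(1+\delta)]\big)\le e^{-d\delta^2/4}.$$
Since $1/T+2/(d\delta^2)+e^{-d\delta^2/4}\le\delta$, the first claim follows. For the second, the worst-case risk over $\mathcal Q$ is at least $\mathbb E[\|\hat w-w^*\|^2\mathbf 1\{\text{the problem lies in }\mathcal Q\}]$. ∎

### A.2 Proof of Theorem 1

The profile whose only weight is $\mu_\infty=1-\delta$ has $K=\tilde K$ and $J=1/(1-\delta)$. This gives the first bound. Since $f=0$ here, the same bound holds for every $\mathcal Q_\beta$.

If $k_0>\tau$, the first bound implies the second. So assume $k_0\le\tau$, and take
$$\mu_\infty=\delta,\qquad\mu_k=\frac ak+\delta\,\mathbf 1\{k=k_0\},\qquad a=\frac{2(1-3\delta)}{\log\tau}.$$
The sum of $1/k$ over the allowed even degrees is at most $\frac12\log\tau$. Hence the total weight is at most $1-\delta$.

Put $\omega_0=k_0\gamma/\delta$. We use (1) to bound $N$ in three ranges.

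1. If $|\omega|\le\omega_0$, then $N\ge\delta S_{k_0}\ge\delta^3\tau/k_0$.
2. If $\omega_0\le|\omega|\le\delta$, compare the sum with an integral and use $\tau\gamma\ge1/2$:
$$N\ge\sum_k\frac{2a\gamma}{k^2\gamma^2+\omega^2}\ge a\int_{k_0\gamma}^{\tau\gamma}\frac{du}{u^2+\omega^2}\ge\frac a{|\omega|}\Big(\frac\pi2-3\delta\Big)\ge\frac{(1-C\delta)\pi}{|\omega|\log\tau}.$$
3. If $|\omega|\ge\delta$, then $N\ge\delta$.

In each range, $(|\omega|+k_0/\tau)N\ge\delta^3/\log\tau$. On the event of Lemma 1, it follows that
$$|v^\top(K-\tilde K)v|\le Cd^{-9/20}\delta^{-3}\log^3\tau\cdot v^\top\tilde Kv.$$
Since $\log\tau\le d^{1/10}$ and $\delta\ge d^{-1/50}$, the coefficient is at most $Cd^{-9/100}\le\delta$. Thus Lemma 2 applies.

It remains to bound $J$. The first range contributes at most $k_0/(\delta^3\tau)$, because $\operatorname{av}(S)=1$. By (2), the third contributes at most $C/(\delta^2\tau)$. The second, if it is nonempty, contributes at most
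$$\frac{1+C\delta}{\pi}\int_{\omega_0}^{\delta}\frac1{\rho\tau\omega^2}\cdot\frac{\omega\log\tau}{\pi}\,d\omega\le(1+C\delta)\frac{\log^2\tau}{\pi^2\tau}+\frac C\tau.$$
Here we used $\delta/\omega_0\le\tau$ and $1/\rho\le1+1/\tau$. Adding the three contributions proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $k_*=\tau^{1/(1+\beta)}$ and $\delta=\delta_0$. If $k_*<k_0$, the white noise bound from A.2 suffices. Otherwise let $\mathcal K=\{k_0,2k_0,4k_0,\dots\}\cap[1,k_*]$, and take
$$\mu_\infty=\tfrac12,\qquad\mu_k=\tfrac{\beta}{32}(kk_*)^{-\beta/2}\quad(k\in\mathcal K).$$
All other weights are zero. Summing a geometric series gives $\sum_kk^\beta\mu_k\le1/8$.

**Smoothness.** The function $f_k$ has covariance $\langle\bar x,\bar y\rangle^k$. Differentiating it gives $\mathbb E\|\nabla f_k(x)\|^2=k(d-1)/\|x\|^2$, whose Gaussian average is $k(d-1)/(d-2)\le2k$. By (3), the numbers $\mathbb E\|\Pi_jf_k\|_2^2$ form a probability distribution in $j$ with mean at most $2k$. Independence of the $f_k$ and Jensen's inequality yield
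$$\mathbb E\sum_jj^\beta\|\Pi_jf\|_2^2\le\sum_k\mu_k(2k)^\beta\le\tfrac14.$$
So $f$ meets the smoothness condition with probability at least $3/4$.

**Comparison.** Since $d\ge\tau^3$, Lemma 1 gives $\|K-\tilde K\|\le Cd^{-9/20}\tau\log^2\tau\le\delta/2$. As $\tilde K\succeq I/2$, Lemma 2 applies. Intersecting its event with the smoothness event gives $V(\mathcal Q_\beta)\ge c/J$.

**Information.** By (1) and (2), the contributions to $J$ are bounded as follows.

- On $|\omega|\le k_0/\tau$ we have $N\ge\mu_{k_0}\tau/(2k_0)$. This range contributes at most $2k_0/(\tau\mu_{k_0})$.
- On $k/\tau\le|\omega|\le2k/\tau$, with $k\in\mathcal K$, we have $N\ge\mu_k\tau/(5k)$. This range contributes at most $C/(\tau\mu_k)$.
- On $|\omega|\ge k_*/\tau$ we have $N\ge1/2$. This range contributes at most $C/k_*$.

These ranges cover $[-\pi,\pi]$. Also $\sum_{k\in\mathcal K}1/\mu_k\le C\beta^{-2}k_*^\beta=C\beta^{-2}\tau/k_*$. Hence $J\le C\ell/(\beta^2k_*)$. ∎

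## Appendix B: The Kernel Comparison Lemma

**Proof of Lemma 1.** We bound mixed differences of the kernel error, and then decompose $v$ into differences at dyadic scales.

**Step 1: near isometry.** Extend the chain to time $2T$. View a scalar copy $x_1,\dots,x_{2T}$ of the chain as unit vectors in $L^2$, so that $\langle x_s,x_t\rangle=\rho^{|s-t|}$.

On the span of at most four of these vectors, the linear map $x_t\mapsto X_t/\sqrt d$ induces an inner product $\langle u,(I+M)v\rangle$. In an orthonormal basis, $I+M$ is the sample covariance of $d$ standard Gaussian vectors of dimension at most four. Apply Bernstein's inequality and a union bound over at most $(2T)^4$ spans. With probability at least $1-1/T$, all the matrices $M$ satisfy
$$\|M\|\le C\sqrt{\log T/d}\le\zeta:=Cd^{-9/20}.$$
The rest of the proof is deterministic on this event.

**Step 2: derivatives.** Fix one such span. Let $c_M(u,v)$ be the cosine of the angle between $u$ and $v$ in the induced inner product, so that $c_0$ is the original cosine. Put
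$$q=c_M-c_0,\qquad F=c_M^k-c_0^k.$$
The matrix $E=K_k-R_k$, extended to time $2T$, has entries $F(x_s,x_t)$.

The cosine is smooth in $(M,u,v)$ on the compact set where $\|M\|\le1/2$ and $\|u\|,\|v\|\in[1/2,1]$. Hence $\|\nabla^2q\|\le C\zeta$ there, with derivatives taken in $(u,v)$. Both cosines attain their maximum value $1$ at $u=v$. So $q$, $\nabla q$ and $\nabla c_0$ vanish on the diagonal.

Let $u,v$ be unit vectors with $\langle u,v\rangle\ge0$, and put $\theta=\|u-v\|$. For $\lambda\in[0,1]$, write $p_\lambda=c_0+\lambda q$. Taylor's theorem along the segment from $(u,u)$ to $(u,v)$ gives
$$\|\nabla^jq\|\le C\zeta\theta^{2-j}\quad(j=0,1,2),\qquad\|\nabla p_\lambda\|\le C\theta,\qquad\|\nabla^2p_\lambda\|\le C.$$
Since $c_0=1-\theta^2/2$, for a suitable $\eta=C\zeta\le1/4$ we also have
$$|p_\lambda|\le\psi:=\eta+(1-\eta)c_0\le1-\theta^2/4.$$
Differentiating $F=\int_0^1k\,p_\lambda^{k-1}q\,d\lambda$ now gives, for $j=0,1,2$,
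$$\|\nabla^jF\|\le C\zeta k^{j/2}(1+k\theta^2)^2\psi^{k-3}\le C\zeta k^{j/2}\psi^{k/2}.\tag{9}$$
The last step uses $k\ge12$ and $\psi^{k/4}\le e^{-k\theta^2/16}$. The function $F$ is unchanged by positive rescaling of either argument. Thus (9) extends, with a larger constant, to norms in $[1/2,1]$.

**Step 3: differences.** Let $m$ be the power of two with $\tau/(2k)<m\le\tau/k$. Let $h,h'$ range over $\{1,2,4,\dots,m\}$. With $L$ the forward shift, define $D_h=(I-L^h)/2$ for $h<m$, and $D_m=I$.

Take $1\le s,t\le T+m$. Up to a factor at most one, $(D_h^\top ED_{h'})_{st}$ is the mixed increment of $F$ across the segments $[x_s,x_{s+h}]$ and $[x_t,x_{t+h'}]$. No increment is taken in an argument whose scale is $m$.

A segment at scale $h$ has length at most $\sqrt{2h/\tau}\le\sqrt{2h/(mk)}$, and its points have norms in $[1/2,1]$. By the Markov property, the cosine between points of the two segments lies in $[0,r_{st}]$, where $r_{st}=\rho^{(|s-t|-m)_+}$. So (9) gives
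$$|(D_h^\top ED_{h'})_{st}|\le C\zeta\frac{\sqrt{hh'}}{m}\big(\eta+(1-\eta)r_{st}\big)^{k/2}.$$

For $r\in[\eta,1]$ we have $\eta+(1-\eta)r\le\sqrt r$, by concavity and a check of the two endpoints. For $r\le\eta$ the left side is at most $2\eta\le d^{-1/3}$. Since $k\ge12\ell$,
$$\sum_t\big(\eta+(1-\eta)r_{st}\big)^{k/2}\le2m+1+2\sum_{g\ge1}\rho^{gk/4}+2Td^{-k/6}\le Cm.$$
The same bound holds for column sums. By the Schur test, $D_h^\top ED_{h'}$ restricted to $[1,T+m]$ has norm at most $C\zeta\sqrt{hh'}$.

**Step 4: decomposition.** Let $A_h=\frac1h\sum_{j=0}^{h-1}L^j$. For $h<m$ we have $A_h-A_{2h}=D_hA_h$, and therefore $v=\sum_hD_hA_hv$. Each $A_hv$ is supported in $[1,T+m]$. Step 3 gives
$$|v^\top Ev|\le C\zeta\Big(\sum_h\sqrt h\,\|A_hv\|\Big)^2.$$
The Fourier multiplier of $A_h$ has modulus at most $\min\{1,\pi/(h|\omega|)\}$. Hence
$$h\|A_hv\|^2\le\operatorname{av}\big(\min\{m,\pi/|\omega|\}\,|\mathcal Fv|^2\big)\le C\operatorname{av}\Big(\frac{|\mathcal Fv|^2}{|\omega|+k/\tau}\Big).$$
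There are at most $C\log\tau$ scales, which proves the lemma. ∎

## Appendix C: Proofs for the Estimators

### C.1 Proof of Theorem 3

We have $\mathbb E[n_tX_t]=0$, $\mathbb En_t^2=1/4$, $\mathbb En_t^4=9/16$ and $\mathbb E\|\nabla f\|^2=1/2$. So the problem lies in $\mathcal Q_1\subset\mathcal Q_\beta$.

Let $X',n'$ contain the $T'=\lfloor T/j\rfloor\ge d$ retained samples. The last $d-2$ columns of $X'$ are independent of $n'$. Thus
$$\mathbb E\|X'^\top n'\|^2\ge\frac{d-2}4\sum_{s,t\le T'}\rho^{3j|s-t|}\ge c\,dT'(1+\tau/j).$$
The variable $\|X'^\top n'\|^2$ is a Gaussian polynomial of degree six. By (4) and the Paley–Zygmund inequality, it exceeds half its mean with probability at least $c$.

By (1), each column of $X'$ has a covariance of norm at most $1+4\tau/j$. So (5) gives $\|X'^\top X'\|\le CT'$ except with probability $e^{-d}$. When both events hold, the squared error $\|(X'^\top X')^{-1}X'^\top n'\|^2$ is at least $cd(1+\tau/j)/T'\ge cd(j+\tau)/T$. ∎

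### C.2 Weighted Least Squares

Both weights in Theorem 4 are positive mixtures of the resolvents $(R+uI)^{-1}$, since
$$R^{-1/2}=\frac1\pi\int_0^\infty(R+uI)^{-1}u^{-1/2}\,du.\tag{10}$$
For either weight, set
$$Z=WX,\qquad B=WR,\qquad b=\max_tB_{tt},\qquad\Gamma=\mathbb E[nn^\top].$$
The matrix $R^{-1}$ is tridiagonal with nonpositive off-diagonal entries. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. This applies to $R(R+uI)^{-1}=(I+uR^{-1})^{-1}$. Hence $B\succ0$ and $0\le B_{st}\le b$.

**Lemma 3.** *For every problem in $\mathcal Q$,*
$$\mathbb E\|Z^\top n\|^2\le d\operatorname{Tr}(WRW\Gamma)+C\sqrt d\,\big[\operatorname{Tr}(WRW)+Tb^2\tau\log T+Tb\|B\|\big].$$

*Proof.* Write $U^\circ=U-\mathbb EU$. Since $\mathbb E\langle Z_s,Z_t\rangle=d(WRW)_{st}$, it suffices to bound the sum of
$$e_{st}=\mathbb E\big[n_sn_t\langle Z_s,Z_t\rangle^\circ\big].$$
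We use two facts repeatedly. First, $\|n_sn_t\|_2\le2$. Second, a sum of $d$ independent products of centered jointly Gaussian variables with variances $v,v'$ has variance at most $2dvv'$. In particular, $|e_{tt}|\le C\sqrt d\,(WRW)_{tt}$.

Let $s\ne t$ and $r=\rho^{|s-t|}$. Let $\tilde Z_s,\tilde Z_t$ be the conditional means of $Z_s,Z_t$ given $(X_s,X_t)$. The Gaussian residuals are independent of $(X_s,X_t)$, and $\mathbb E[n_sn_t\mid X]=f(X_s)f(X_t)$. Therefore
$$e_{st}=\mathbb E\big[f(X_s)f(X_t)\langle\tilde Z_s,\tilde Z_t\rangle^\circ\big].$$
Explicitly,
$$\tilde Z_s=a_sX_s+a_s'X_t,\qquad a_s=\frac{B_{ss}-rB_{st}}{1-r^2},\qquad a_s'=\frac{B_{st}-rB_{ss}}{1-r^2},$$
and symmetrically for $\tilde Z_t$.

*Short lags.* Each coordinate of $\tilde Z_s$ has variance
$$B_{ss}^2+\frac{(B_{st}-rB_{ss})^2}{1-r^2}\le\frac{2b^2}{1-r^2}\le2b^2\Big(1+\frac\tau{|s-t|}\Big).$$
So $|e_{st}|\le C\sqrt d\,b^2(1+\tau/|s-t|)$. The pairs with $0<|s-t|\le2\tau\log d$ contribute at most $C\sqrt d\,Tb^2\tau\log T$.

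*Long lags.* For the remaining pairs, $r\le1/d$. Hence $|a_s|,|a_t|\le2b$ and $|a'_s|,|a'_t|\le2(B_{st}+rb)$. Expand the inner product. The three terms containing a primed coefficient contribute at most $C\sqrt d\,b(B_{st}+rb)$.

For the fourth term, each function $x_if(x)$ has mean zero. So (3) gives
$$\big|\mathbb E[f(X_s)f(X_t)(\langle X_s,X_t\rangle-rd)]\big|\le r\,\mathbb E[f(X_t)^2\|X_t\|^2]+rd\le Crd.$$
This term therefore contributes at most $Cb^2rd$. To finish, note that the sum of $r$ over all long pairs is at most $CT\tau/d$, and that $\sum_{s,t}B_{st}\le T\|B\|$. ∎

**Lemma 4.** *If $d\|B\|/\operatorname{Tr}B$ is below a small universal constant, then*
$$\mathbb E\|\hat w_W-w^*\|^2\le\Big(1+C\sqrt{\frac{d\|B\|}{\operatorname{Tr}B}}\Big)\frac{\mathbb E\|Z^\top n\|^2}{(\operatorname{Tr}B)^2}+\frac1T.$$

*Proof.* Write $X=R^{1/2}G$ with $G$ standard Gaussian. The error is $(G^\top BG)^{-1}Z^\top n$. On the event (5), this gives the first term.

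For any $W\succ0$ we also have the deterministic bound
$$\|\hat w_W-w^*\|^2\le\frac{\|W\|\,\|n\|^2}{\lambda_{\min}(X^\top WX)}\le4\tau\operatorname{cond}(W)\,\|n\|^2\operatorname{Tr}\big((G^\top G)^{-1}\big).$$
The diagonal entries of $(G^\top G)^{-1}$ have law $1/\chi^2_{T-d+1}$, with fourth moment at most one. Hölder's inequality therefore gives, for every event $\mathcal E$,
$$\mathbb E\big[\|\hat w_W-w^*\|^2\mathbf 1_{\mathcal E}\big]\le8\tau dT\operatorname{cond}(W)\,\mathbb P(\mathcal E)^{1/4}.\tag{11}$$
Our weights have $\operatorname{cond}(W)\le16\tau^2$. If $\mathbb P(\mathcal E)\le e^{-d}$, the right side is at most $1/T$ by (A). ∎

**Lemma 5.** *For every concave function $\varphi$ on $(0,\infty)$, we have $\operatorname{Tr}\varphi(R)\ge T\operatorname{av}(\varphi\circ S)$. For all $u>0$ and all $t$,*
$$[R(R+uI)^{-1}]_{tt}\le\min\{1,\ 1/u,\ 5/\sqrt{u\tau}\}.$$

*Proof.* Let $v_j$ be orthonormal eigenvectors of $R$. The eigenvalues are $\operatorname{av}(S|\mathcal Fv_j|^2)$, and $\sum_j|\mathcal Fv_j|^2=T$. Jensen's inequality gives the first claim.

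For the second, $u[R(R+uI)^{-1}]_{tt}$ is the minimum mean squared error for estimating $x_t$ from $y=x+\sqrt u\,g$, where $x\sim\mathcal N(0,R)$ and $g\sim\mathcal N(0,I)$ are independent. The estimators $y_t$ and $0$ give the first two bounds. These imply the third unless $1/\tau\le u\le\tau$. In that range, average $y$ over $m=\lceil\sqrt{u\tau}\rceil$ consecutive times containing $t$. The error is at most $u/m+2m/\tau\le5\sqrt{u/\tau}$. ∎

**Proof of Theorem 4(a).** Here $B=R^{1/2}$, $\|B\|\le2\sqrt\tau$ and $WRW=I$. Lemma 5 and (2) give
$$\frac{\operatorname{Tr}B}{T}\ge\frac1{\pi\sqrt\tau}\int_0^\pi\frac{d\omega}{\sqrt{\tau^{-2}+\omega^2}}=\frac{\operatorname{arcsinh}(\pi\tau)}{\pi\sqrt\tau}\ge\frac{\log\tau}{\pi\sqrt\tau}.$$
Splitting (10) at $u=1/\tau$ and $u=\tau$, Lemma 5 also gives $b\le C\log\tau/\sqrt\tau$. By Lemma 3 and (A),
$$\mathbb E\|Z^\top n\|^2\le dT+C\sqrt d\,T\log^3T\le(1+Cd^{-1/5})\,dT.$$
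Finally, $d\|B\|/\operatorname{Tr}B\le2\pi d\tau/(T\log\tau)$, so Lemma 4 applies and gives the result. ∎

**Proof of Theorem 4(b).** Put $u=\tau/k_*^2\le1$ and $\omega_*=k_*/\tau$. Then
$$\omega_*=k_*^{-\beta}=(u\tau)^{-1/2}=1/(uk_*).$$
We have $\|B\|\le1$. By (2), $S\ge u/2$ on $|\omega|\le\omega_*$. Lemma 5 therefore gives $\operatorname{Tr}B\ge T\omega_*/(3\pi)$ and $b\le5\omega_*$.

By (3), $\Gamma\preceq I+\sum_{k\ge0}\|\Pi_kf\|_2^2R_k$. We bound the trace of $WRW$ against each term.

- Since $WRW\preceq B/u$, we have $\operatorname{Tr}(WRW)\le5T\omega_*/u$.
- For $k\ge1$, use $WRW\preceq I/u$ and $R_k\preceq kR$ to get
$$\operatorname{Tr}(WRWR_k)\le\min\{T/u,\ k\operatorname{Tr}B^2\}\le\frac{5T}u\min\{1,k/k_*\}\le\frac{5T\omega_*}u\,k^\beta.$$
- For $k=0$, use $WRW\preceq R^{-1}$ to get
$$\operatorname{Tr}(WRWR_0)\le\mathbf 1^\top R^{-1}\mathbf 1=1+(T-1)\frac{1-\rho}{1+\rho}\le\frac{2T}\tau\le\frac{2T\omega_*}u.$$

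Hence $\operatorname{Tr}(WRW\Gamma)\le CT\omega_*/u=CTk_*\omega_*^2$. By (A), Lemma 4 applies. Together with Lemma 3, it bounds the risk by
$$C\,\frac{dk_*+\sqrt d\,\tau\log T}{T}.$$
Since $\tau\log T\le d^{1/3+1/10}\le\sqrt d$, the first term dominates. ∎

### C.3 Proof of Theorem 5

The hypothesis gives $\ell\ge48$, so $k\ge\max\{2,\ell/40\}$. It also gives $\log\tau\le\ell/69$. Let $D\le(d+1)^k$ be the number of features. As $d$ is large,
$$360^kD\le d^{2k}\le T^{1/10},\qquad5\tau\le T^{1/10}.$$
Suppose that $g_t=g(X_t,n_t)$, and that $\mathbb E[g_t\mid X_t]$ has no Hermite components of degree below $j$, where $j\ge1$. Then (1) and (3) give
$$\mathbb E\Big(\frac1T\sum_tg_t\Big)^2\le\Big(1+\frac{4\tau}j\Big)\frac{\mathbb Eg_1^2}{T}.\tag{12}$$

**The fallback is rarely used.** By (4) and (12), each entry of $\hat\Sigma-I$ has $L^2$ norm at most $3^k\sqrt{5\tau/T}$. It is a Gaussian polynomial of degree at most $2k$, so its $L^{120}$ norm is at most $360^k\sqrt{5\tau/T}$. Thus the Frobenius norm of $\hat\Sigma-I$ has $L^{120}$ norm at most $T^{-7/20}$. By Markov's inequality, the fallback is used with probability at most $T^{-12}$. By (11) with $W=I$, it contributes at most $8/T$ to the risk.

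**The error decomposition.** Let $p=\sum_{j\le k}\Pi_jf$, which has no component of degree one. Put $r_t=n_t-p(X_t)$ and $z=\frac1T\sum_t\phi(X_t)r_t$. When the fallback is not used, $\hat w-w^*$ is the linear block of $\hat\Sigma^{-1}z$. Therefore
$$\|\hat w-w^*\|\le\Big\|\frac1T\sum_tX_tr_t\Big\|+2T^{-1/4}\|z\|.$$
By (4), $\|r_t\|_4\le2\cdot3^{k/2}$. So (12) gives $\mathbb E\|z\|^2\le20\tau9^kD/T\le4T^{-4/5}$. The second term thus contributes at most $C/T$ to the risk.

**The main term.** Each function $x_i(f-p)(x)$ is orthogonal to all polynomials of degree below $k$. By (12),
$$\mathbb E\Big\|\frac1T\sum_tX_tr_t\Big\|^2\le\Big(1+\frac{4\tau}k\Big)\frac{\mathbb E[r_1^2\|X_1\|^2]}{T}.$$
The fourth moment assumption gives $\mathbb E[n_1^2\|X_1\|^2]\le4d$. Gaussian integration by parts and (3) give, with $p$ evaluated at $X_1$,
$$\mathbb E[p^2\|X_1\|^2]=d\,\mathbb Ep^2+2\,\mathbb E[p\langle X_1,\nabla p\rangle]\le d+\tfrac12\mathbb E[p^2\|X_1\|^2]+2k.$$
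Since $k\le d$, we conclude that $\mathbb E[r_1^2\|X_1\|^2]\le Cd$. The total risk is at most $C(1+\tau/\ell)d/T$. ∎
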